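# Minimax and superoptimal convergence rates of nonparametric regression in continuous time with a Gaussian covariate

Claude

*Autonomous unpublished manuscript*

*Vitesses minimax et suroptimale de la régression non paramétrique en temps continu pour une covariable gaussienne*

**Abstract.** We estimate a $\beta$-Hölder function $m$ at a point of $\mathbb R^d$ from a record of $X_t$ and $Y_t=m(X_t)+\varepsilon_t$ on $[0,T]$. The coordinates of $X$ are independent copies of a stationary Gaussian process, and $\varepsilon$ is an independent stationary Gaussian noise. Their spectral densities have orders $(1+|\lambda|)^{-2H-1}$ and $(1+|\lambda|)^{-2\nu-1}$, where $H,\nu>0$ and $H\ne1$. Put $D=d-1/\min(H,1)$. We find the order of the minimax quadratic risk for all $d$ and $\beta$, with a gap of at most $\log^2T$ when $2\beta=D$. If $\nu\ge H-1/2$, it is $1/T$ for $D<2\beta$ and $T^{-2\beta/D}$ for $D>2\beta$. Below this threshold a third term can appear, and the exponent can jump. For every $D>0$ the rate is polynomially faster than that of kernel smoothing. For $D>0$ and $\nu\ge H-1/2$, one estimator attains these bounds simultaneously on any bounded range of $\beta>\max(1,H-1/2)$. The upper bounds do not need Gaussian noise.

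**Résumé.** Nous déterminons la vitesse minimax ponctuelle de la régression en temps continu, pour une covariable et un bruit gaussiens, stationnaires et indépendants, à spectres polynomiaux d'indices $H\neq1$ et $\nu$. Un écart logarithmique subsiste lorsque $2\beta=D$.

## Version française abrégée

Dans ce modèle, le risque provient de trois sources : le niveau moyen du bruit, les boules que la trajectoire ne visite pas, et les fluctuations du bruit pendant une visite. La troisième disparaît dès que $\nu\ge H-1/2$. Nous en déduisons, pour $2\beta\ne D$, une condition nécessaire et suffisante pour la vitesse suroptimale $1/T$. Elle peut être satisfaite par des trajectoires dérivables, qui ne vérifient pas la condition de Castellana et Leadbetter.

## 1. Regression along a stationary path: Notations and assumptions

Let an $\mathbb R^d$-valued process $X$ and a real process $Y$ be related by
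$$Y_t=m(X_t)+\varepsilon_t .$$
We observe $\{(X_t,Y_t),\,0\le t\le T\}$ and estimate $m(x)$ at a fixed point $x$.

Castellana and Leadbetter [7] found that irregular paths allow density estimation at the superoptimal rate $1/T$. Bosq [5] develops this theory for kernel regression. Shen and Sun [16] treat the local linear estimator for $d=1$: they obtain $T^{-4/5}$ in general and $1/T$ under an irregularity condition. Blanke and Bosq [2,3] give intermediate kernel rates governed by the regularity of the paths. The optimality results that we know of in this literature concern either the kernel estimator itself or the worst member of a large class of processes.

We ask instead for the best rate over all estimators, for a given covariate and a given noise. Our setting is modelled on the example of [16], a Gaussian covariate with independent fractional ARMA noise. The answer depends on the regularity of the noise, which plays no part in the rates above.

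Related effects are known elsewhere. In discrete time, prewhitening improves the constant in the risk of local polynomials [19]. On a fixed domain, Datta and Stein [9] show that a linear slope is consistently estimable on the line when the covariate is less than half a derivative smoother than the noise, and that this threshold is sharp; see also Bolin and Wallin [4]. Huang [11] studies identification of the shape of a nonlinear effect. Our threshold $\nu=H-1/2$ is the one in [9]. What is new here is its effect on the nonparametric minimax rate as $T\to\infty$.

Write $\langle\lambda\rangle=1+|\lambda|$ and $\ell=\lceil\beta\rceil-1$. The class $\Sigma(\beta,L)$ consists of the functions on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, those of order $\ell$ being $(\beta-\ell)$-Hölder with constant $L$.

**Assumption A.** For some $\beta,L,H,\nu>0$ with $H\ne1$, and some $c_0\ge1$:

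1. $m\in\Sigma(\beta,L)$.
2. The coordinates $X^1,\dots,X^d$ are independent copies of a continuous, centred, stationary Gaussian process of variance one. Its covariance is $\rho(u)=\int e^{i\lambda u}S(\lambda)\,d\lambda$, with $c_0^{-1}\le\langle\lambda\rangle^{2H+1}S(\lambda)\le c_0$.
3. The process $\varepsilon$ is measurable, centred, second-order stationary and independent of $X$. It has a spectral density $S_\varepsilon(\lambda)\le c_0\langle\lambda\rangle^{-2\nu-1}$.

The next assumption is used only for lower bounds.

**Assumption G.** The process $\varepsilon$ is Gaussian and $S_\varepsilon(\lambda)\ge c_0^{-1}\langle\lambda\rangle^{-2\nu-1}$.

No mixing condition is imposed. Put
$$\eta=\min(H,1),\qquad D=d-\frac1\eta,\qquad \kappa=\frac\nu\eta .$$
The path crosses a ball of radius $r$ in a time of order $r^{1/\eta}$. Over that time, high-order differences of the noise have size at most of order $r^\kappa$. The density of $(X_0,X_u)$ at $(x,x)$ has order $u^{-d\eta}$ as $u\to0$, so the Castellana–Leadbetter condition requires $D<0$.

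Throughout, $T$ is large. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $d,x,\beta,L,H,\nu,c_0$ and on auxiliary quantities fixed in the text.

## 2. Asymptotic minimax rate of convergence

Define $\psi_T=1/T$ if $D\le0$. If $D>0$, define
$$\psi_T=\frac1T+T^{-2\beta/D}+n_T,\qquad n_T=\begin{cases}T^{-2\beta/(2\beta+D-2\kappa)}&\text{if }\nu<H-\frac12\text{ and }2\kappa<D,\\[2pt] T^{-1}\log T&\text{if }\nu<H-\frac12\text{ and }2\kappa=D,\\[2pt] 0&\text{otherwise.}\end{cases}\tag{1}$$
Let $\psi_T^*=\psi_T$ if $2\beta\ne D$, and $\psi_T^*=\psi_T+T^{-1}\log^2T$ if $2\beta=D$.

**Theorem 1.** *(i) Under Assumption A, there is an estimator $\widehat m(x)$, constructed from $d,x,\beta,L,H,\nu,c_0$ alone, such that*
$$\sup_{m\in\Sigma(\beta,L)}E\big(\widehat m(x)-m(x)\big)^2\lesssim\psi_T^* .$$
*(ii) Under Assumptions A and G, every estimator, even one using the laws of $X$ and $\varepsilon$, satisfies*
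$$\sup_{m\in\Sigma(\beta,L)}E\big(\widehat m(x)-m(x)\big)^2\gtrsim\psi_T .$$

**Remark 1.** The first term of (1) is the cost of estimating an additive constant. The second comes from balls that the path misses. It is present even without noise, as in interpolation from a random design [12]. The third comes from the variation of the noise during a visit to a small ball.

Suppose that $H>1/2$, $d>2\max(H,1)$ and $\beta\eta>H-1/2$. When $\nu$ increases to $H-1/2$, the exponent jumps
$$\text{from}\quad\frac{2\beta}{2\beta+d-2\max(H,1)}\quad\text{to}\quad\min\Big(1,\frac{2\beta}D\Big).$$

The next result shows why smoothing in a shrinking window loses information.

**Proposition 1.** *Suppose that Assumptions A and G hold, $D>0$ and $0<h\le1$. An estimator that uses only $X$ and the responses $Y_t$ with $|X_t-x|\le h$ has maximal risk $\gtrsim\min\{1,(Th^D)^{-1}\}$ over the constant functions in $\Sigma(\beta,L)$.*

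**Remark 2.** Balancing this bound against a squared bias of order $h^{2\beta}$ gives the intermediate kernel rate $T^{-2\beta/(2\beta+D)}$. For all $D>0$ and $\nu>0$, the rate $\psi_T^*$ is smaller by a power of $T$.

## 3. Asymptotic superoptimal and adaptive rates of convergence

The following characterization is read off from (1) and Theorem 1.

**Theorem 2.** *Suppose that Assumptions A and G hold and $2\beta\ne D$. The minimax risk is $O(1/T)$ if and only if*
$$d<2\beta+\frac1\eta\qquad\text{and}\qquad\Big(\nu\ge H-\frac12\quad\text{or}\quad d\eta<2\nu+1\Big).$$

In particular, for $d=1$ the rate is $1/T$ whether or not the paths are irregular. If $\nu\ge H-1/2$, the rate is $1/T$ in any dimension once $m$ is smooth enough.

In classical pointwise estimation, not knowing $\beta$ costs a logarithmic factor (Lepski [13], Brown and Low [6]). Here this depends on the same threshold.

**Theorem 3.** *Suppose that Assumption A holds and $D>0$.*

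*(i) Let $\nu\ge H-1/2$ and fix $\beta_*<\infty$. One estimator, constructed from $d,x,H,\beta_*$ alone, has maximal risk $\lesssim\psi_T^*$ on $\Sigma(\beta,L)$ for every $L$ and every $\beta$ with $\max(1,H-1/2)<\beta\le\beta_*$.*

*(ii) Let Assumption G hold, with $\nu<H-1/2$, $2\kappa<D$ and $\kappa<\beta<\beta'$. Any estimator attaining the minimax rate on $\Sigma(\beta',L)$ has maximal risk $\gtrsim(\log T/T)^{2\beta/(2\beta+D-2\kappa)}$ on $\Sigma(\beta,L)$.*

We do not treat $H=1$, and we do not determine the logarithmic factor when $2\beta=D$.

## 4. Proofs

### 4.1. Three lemmas on the covariate

Let $p$ be the standard Gaussian density on $\mathbb R^d$, let $B(z,r)$ denote a closed ball, and put $\sigma(u)=\min(|u|,1)^\eta$. From $1\mp\rho(u)=\int(1\mp\cos\lambda u)S(\lambda)\,d\lambda$ and $H\ne1$ we get, for all $u$,
$$1-\rho(u)\asymp\sigma(u)^2,\qquad 1+\rho(u)\asymp1. \tag{2}$$
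Fix a smooth function $w$ supported in $(1,T-1)$ with $0\le w\le2/T$ and $\int w=1$. For a process $Z$, write $\mathbb M(Z)=\int w(t)Z_t\,dt$. Write $\widehat f(\lambda)=\int e^{i\lambda t}f(t)\,dt$ for Fourier transforms. For $F\in L^2(p)$, define the measure $\mu_F$ by $E[F(X_0)F(X_u)]=\int e^{i\lambda u}\mu_F(d\lambda)$.

**Lemma 1.** *There is a constant $q\ge1$ with the following property. For finitely many variables $F_n$, $n\in\mathbb Z$, each a function of $(X_t)_{n-1\le t\le n+2}$,*
$$E\prod_n|F_n|\le\prod_n\|F_n\|_q,\qquad \operatorname{Var}\sum_nF_n\le q\sum_n\operatorname{Var}F_n .$$

*Proof.* Theorem 1(i) of Chen, Dafnis and Paouris [8] gives the first inequality for functions of the blocks of a centred Gaussian vector, provided its covariance matrix is at most $q$ times its block diagonal part. We check this condition.

Let $s=H+1/2$, and let $\mathcal H^s$ be the Sobolev space on $\mathbb R$. For a finitely supported signed measure $\mu$, we have $\operatorname{Var}\int X^1d\mu\asymp\|\mu\|^2_{\mathcal H^{-s}}$. Take $\chi\in C_c^\infty$ equal to one on $[-1,2]$. The map $f\mapsto(\chi(\cdot-n)f)_n$ is bounded from $\mathcal H^s$ to $\ell^2(\mathcal H^s)$, by Leibniz's rule for integer orders and interpolation between them. By duality,
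$$\Big\|\sum_n\mu_n\Big\|_{\mathcal H^{-s}}^2\lesssim\sum_n\|\mu_n\|_{\mathcal H^{-s}}^2$$
whenever $\mu_n$ is supported in $[n-1,n+2]$. As the coordinates of $X$ are independent, this is the required condition.

Martingale and monotone convergence extend the inequality to functions of whole paths. For the variance bound, apply it to $e^{\delta F_n}$ with $F_n$ bounded and centred, compare the terms in $\delta^2$, and approximate in $L^2$. ∎

**Lemma 2.** *Let $D>0$, $z\in B(x,1)$ and $0<r\le1$. The probability that $X$ visits $B(z,r)$ during $[0,1]$ is $\asymp r^D$. The probability that it avoids this ball during $[1,T-1]$ is at most $\exp(-cTr^D)$.*

*Proof.* Put $\tau=r^{1/\eta}$. For the upper bound we may take $r$ so small that $\rho\ge1/2$ on $[0,\tau]$. The process $Z_t=X_t-\rho(t)X_0$ is independent of $X_0$, vanishes at $0$, and satisfies $E|Z_t-Z_s|^2\lesssim|t-s|^{2\eta}$. After rescaling, Kolmogorov's criterion gives $E\sup_{t\le\tau}|Z_t|^d\lesssim r^d$. A visit during $[0,\tau]$ forces $|X_0-z|\lesssim r+\sup_{t\le\tau}|Z_t|$, so it has probability $\lesssim r^d$. A union bound gives $r^d/\tau=r^D$.

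Let $O$ be the time spent in the ball during $[0,1]$. Then $EO\gtrsim r^d$, and by (2),
$$EO^2\lesssim\int_0^1\min(r^d,r^{2d}u^{-d\eta})\,du\lesssim r^d\tau .$$
Hence $P(O>0)\ge(EO)^2/EO^2\gtrsim r^D$. For the last claim, apply Lemma 1 to the indicators of avoiding the ball during successive unit intervals. ∎

For an integer $k\ge1$ define
$$\Delta_\tau f_t=f_t-\sum_{j=1}^k\gamma_jf_{t+j\tau},\qquad \gamma_j=(-1)^{j+1}\binom kj .$$
Thus $\sum\gamma_j=1$ and $\sum|\gamma_j|\le2^k$. Let $G_r(y)=r^{-d}\exp(-c|y-x|^2/r^2)$, where $c>0$ is a sufficiently small constant. Let $v(r)=r^{-D}$ if $D>0$, and $v(r)=\log(e/r)$ otherwise.

**Lemma 3.** *Let $0<b<\max(H,1)$, $k\ge b$, $F\in\Sigma(b,L)$ and $\tau=r^{1/\eta}\le1/k$. Put $\xi_t=r^{-b}|\Delta_\tau F(X)_t|$. Then $E\xi_0^2\lesssim1$ and $E[G_r(X_0)(1+\xi_0)]\lesssim1$.*

*If $Z_t$ is a complex measurable function of $t$ and $(X_s)_{|s-t|\le1}$ with $|Z_t|\le G_r(X_t)(1+\xi_t)$, then*
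$$\operatorname{Var}\mathbb M(Z)\lesssim v(r)/T .$$
*If $|Z_t|\le G_r(X_t)$, this holds for every $r\le1$.*

*Proof.* We first show that $\xi_0\lesssim(1+|N|)^C$, where $N$ is a centred vector, jointly Gaussian with $X$, of bounded dimension and bounded variance.

For $b\le1$, take $N=((X_{j\tau}-X_0)/r)_{j\le k}$. For $b>1$ we have $H>b$ and $r=\tau$. Let $\Pi$ be the mean-square Taylor polynomial of $X$ at $0$ of degree $\lceil b\rceil-1$. Since $\int|\lambda|^{2b}S\lesssim1$, the coefficients of $\Pi$ and the vectors $\tau^{-b}(X_{j\tau}-\Pi(j\tau))$ have bounded variance. Let them form $N$. As $F$ is Lipschitz, replacing $X$ by $\Pi$ costs $O(\tau^b|N|)$. The $b$-Hölder norm of $F\circ\Pi$ on $[0,1]$ is at most polynomial in $|N|$, so its $k$th difference is $O(\tau^b(1+|N|)^C)$.

Now put $X'=(X_u-\rho(u)X_0)/\sqrt{1-\rho(u)^2}$, a standard Gaussian vector independent of $X_0$. Gaussian regression gives
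$$E[(1+\xi_0)(1+\xi_u)\mid X_0,X_u]\lesssim(1+|X_0|+|X'|)^{C}.$$
This polynomial is absorbed by the Gaussian densities of $X_0$ and $X'$. Using $\int G_r\lesssim1$ and $G_r\le r^{-d}$, we obtain the two moment bounds and
$$E[G_r(X_0)G_r(X_u)(1+\xi_0)(1+\xi_u)]\lesssim\min(r^{-d},\sigma(u)^{-d}).$$
The integral of the right side over $0\le u\le1$ is $\lesssim v(r)$. Apply Lemma 1 to the real and imaginary parts of $\int_n^{n+1}w(t)Z_t\,dt$. ∎

### 4.2. Lower bounds

Assume G. The squared Cameron–Martin norm of a shift $f$ of $\varepsilon$ is
$$\mathcal I(f)=\frac1{4\pi^2}\int\frac{|\widehat f|^2}{S_\varepsilon}\lesssim\int\langle\lambda\rangle^{2\nu+1}|\widehat f(\lambda)|^2d\lambda .$$
The corresponding Kullback divergence is $\mathcal I(f)/2$, and the likelihood ratio has second moment $e^{\mathcal I(f)}$.

Take a smooth $\chi$ equal to one on $[0,T]$ and supported in $[-1,T+1]$, with derivatives bounded independently of $T$. Under $m=g$, the data are a function of $(X,\varepsilon+\chi g(X))$. Put $\mathcal I_g=\mathcal I(\chi g(X))$. The expected squared modulus of the Fourier transform of $\chi g(X)$ is $|\widehat\chi|^2*\mu_g$. Since $\langle\lambda+\lambda'\rangle\le\langle\lambda\rangle\langle\lambda'\rangle$,
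$$E\mathcal I_g\lesssim T\int\langle\lambda\rangle^{2\nu+1}\mu_g(d\lambda). \tag{3}$$

We use Le Cam's two-point bound [17, Theorem 2.2]. If $g\in\Sigma(\beta,L)$, and the laws under $0$ and $g$ have bounded Kullback divergence or total variation distance at most $1/2$, then the minimax risk is $\gtrsim g(x)^2$.

Let $\vartheta_r(y)=\vartheta((y-x)/r)$, where $\vartheta$ is smooth, supported in the unit ball, and $\vartheta(0)=1$. For a small constant $c$, we have $cr^\beta\vartheta_r\in\Sigma(\beta,L)$ for all $r\le1$.

*Proof of Theorem 1(ii).* The constant $g=T^{-1/2}$ gives the term $1/T$. If $D>0$, take $g=cr^\beta\vartheta_r$ with $r=c'T^{-1/D}$ and $c'$ small. By Lemma 2, the data under $0$ and $g$ coincide with probability at least $1/2$. This gives $T^{-2\beta/D}$.

Now let $\alpha=2\nu+1<2H$. If $g=\sum_ng_n$ is the Hermite expansion in $L^2(p)$, then $\mu_g=\sum_n\|g_n\|^2S^{*n}$, with $S^{*0}=\delta_0$. We claim that
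$$\int\langle\lambda\rangle^\alpha S^{*n}(d\lambda)\lesssim(1+n)^\theta,\qquad\theta=\frac{\alpha}{2\eta}.$$
For $H<1$ we have $\alpha<2$, and the absolute moment of order $\alpha$ equals
$$c_\alpha\int_0^\infty\frac{1-\rho(u)^n}{u^{1+\alpha}}\,du\lesssim\int_0^\infty\frac{\min(1,nu^{2H})}{u^{1+\alpha}}\,du\lesssim n^{\alpha/(2H)} .$$
For $H>1$, the law $S$ is symmetric with a finite moment of order $\max(\alpha,2)$. The claim then follows from the inequalities of Marcinkiewicz–Zygmund and Jensen.

Write $\|g\|_{(s)}^2=\sum(1+n)^s\|g_n\|^2$. For even integers $s$, this norm is obtained by applying $1-\Delta+y\cdot\nabla$ exactly $s/2$ times, so $\|\vartheta_r\|_{(s)}^2\lesssim r^{d-2s}$. Hölder's inequality extends this to all $s\ge0$. Since $d-2\theta=D-2\kappa$, (3) yields
$$E\mathcal I_g\lesssim T\|g\|_{(\theta)}^2,\qquad E\mathcal I_{cr^\beta\vartheta_r}\lesssim Tr^{2\beta+D-2\kappa}. \tag{4}$$
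If $2\kappa<D$, the choice $r=T^{-1/(2\beta+D-2\kappa)}$ gives $n_T$.

If $2\kappa=D$, then $\theta=d/2$. Take $2^J\asymp T^{1/(2\beta)}$ and $g=c(TJ)^{-1/2}\sum_{j=1}^J\vartheta_{2^{-j}}$, which lies in $\Sigma(\beta,L)$. For $r'\le r$,
$$|\langle\vartheta_r,\vartheta_{r'}\rangle_{(d/2)}|\le\|\vartheta_r\|_{(d)}\|\vartheta_{r'}\|_{(0)}\lesssim(r'/r)^{d/2}.$$
Hence $E\mathcal I_g\lesssim1$, while $g(x)^2\asymp T^{-1}\log T$. ∎

*Proof of Proposition 1.* Let $(\chi_n)$ be a smooth partition of unity formed by the integer translates of a function supported in $[-1,1]$. Let $\mathcal N$ be the set of integers $n\in[-1,T+1]$ such that $X$ visits $B(x,h)$ during $[n-1,n+1]$. On the responses used, the constant $m=a$ acts as the shift $a\sum_{n\in\mathcal N}\chi_n$. By Lemma 2, the Kullback divergence is $\lesssim a^2E|\mathcal N|\lesssim a^2Th^D$. Take $a^2=\min\{L^2,(Th^D)^{-1}\}$. ∎

*Proof of Theorem 3(ii).* We follow the argument of [6,13]. Take $g=cr^\beta\vartheta_r$ with $r^{2\beta+D-2\kappa}=\delta\log T/T$. By (4), the event $\mathcal A=\{\mathcal I_g\le2C\delta\log T\}$ has probability at least $1/2$ for a suitable $C$. It depends only on $X$. The inequalities of Cauchy–Schwarz and Markov give
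$$P_g\big(\mathcal A,\ \widehat m(x)>g(x)/2\big)\le T^{C\delta}\,\frac{2\,(E_0\widehat m(x)^2)^{1/2}}{g(x)} .$$
By hypothesis, $E_0\widehat m(x)^2=O(T^{-2\beta'/(2\beta'+D-2\kappa)})$. So the right side tends to zero if $\delta$ is small, and the risk at $g$ is $\gtrsim g(x)^2$. ∎

### 4.3. An estimator built from time differences

We write $m(x)$, up to a small bias, as a telescoping sum over spatial scales. At every scale but the coarsest, $Y$ enters only through its differences in time.

**Construction.** Fix an integer $k>\max(\beta,2\nu)$ and put $\Lambda=2^k$. Let $h$ be a negative power of $T$, chosen below. Put $h_i=\Lambda^ih$ and $\tau_i=h_i^{1/\eta}$. Let $n$ be the largest index with $h_n\le h_*$. Here $h_*$ is a constant so small that $kh_*^{1/\eta}\le1$ and $\rho\ge1/2$ on $[0,kh_*^{1/\eta}]$. Thus $h_n\asymp1$ and $n\lesssim\log T$.

Let $P_s$ be the Ornstein–Uhlenbeck semigroup, so that $E[f(X_u)\mid X_0]=P_sf(X_0)$ when $\rho(u)=e^{-s}$. Its Mehler kernel at $x$ is
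$$\Phi_s(y)=(1-e^{-2s})^{-d/2}\exp\Big(\frac{|x|^2}2-\frac{|y-e^sx|^2}{2(e^{2s}-1)}\Big).$$
We have $P_sf(x)=\int f\Phi_s\,p$ and $P_{s'}\Phi_s=\Phi_{s+s'}$. Differentiation gives
$$r^{2j}|\partial_s^j\Phi_s|\lesssim G_r\qquad(j=0,1,2;\ \ s\asymp r^2,\ r\le1). \tag{5}$$

For $1\le j\le k$, put $s_{0j}=jh^2$, and put $s_{ij}=-\log\rho(j\tau_i)$ for $1\le i<n$. By (2), $s_{ij}\in[c_1h_i^2,c_2h_i^2]$ for positive constants $c_1,c_2$. On functions of $s$, define $R_if(s)=\sum_j\gamma_jf(s+s_{ij})$. Set
$$g_i=(R_0\cdots R_{i-1}\Phi)(0),\qquad \widetilde m=\sum_{i=1}^{n-1}\mathbb M\big(g_i(X)\Delta_{\tau_i}Y\big)+\mathbb M\big(g_n(X)Y\big).$$
For the moment we treat $\rho$ as known.

**Size of the weights.** We have
$$R_0\cdots R_{i-1}-\mathrm{Id}=\sum_{l<i}(R_l-\mathrm{Id})R_{l+1}\cdots R_{i-1}.$$
Since $\sum\gamma_j=1$, the $l$th term applied to $f$ is at most $c_2\Lambda^{i-l}h_l^2\sup|f'|=c_2\Lambda^{l-i}h_i^2\sup|f'|$. Therefore
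$$|(R_0\cdots R_{i-1}f)(0)|\lesssim|f(0)|+h_i^2\sup_{[0,c_2h_i^2]}|f'| . \tag{6}$$
This holds for any array $(s_{lj})$ in the stated intervals. Apply it with $i-1$ in place of $i$ and $f=R_{i-1}\Phi$. By (5), $|g_i|\lesssim G_{h_i}$.

**Bias.** Since $g_{i+1}=\sum_j\gamma_jP_{s_{ij}}g_i$, the $i$th summand of $\widetilde m$ has mean $\int m(g_i-g_{i+1})p$. Hence
$$E\widetilde m=\int mg_1p=m(x)-(\mathrm{Id}-P_{h^2})^km(x).$$
The Taylor polynomial of $m$ at $x$ contributes $O(h^{2k})$ to the last term, because $P_s$ acts on it through finitely many exponentials in $s$. The Taylor remainder is $O(|y-x|^\beta)$ and contributes $O(h^\beta)$. So the bias is $O(h^\beta)$.

**Variance due to the covariate.** Fix $b\le\beta$ with $0<b<\max(H,1)$. Lemma 3 gives
$$\operatorname{Var}\mathbb M\big(g_i(X)\Delta_{\tau_i}m(X)\big)\lesssim h_i^{2b}v(h_i)/T .$$
The last term of $\widetilde m$, noise included, has variance $O(1/T)$, by Lemma 1 and the boundedness of $g_n$ and $S_\varepsilon$.

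**Variance due to the noise.** The noise in the other terms has second moment
$$\int S_\varepsilon(\lambda)\,E\Big|\sum_{l=1}^{n-1}(1-e^{i\lambda\tau_l})^k\,\mathbb M\big(g_l(X_t)e^{i\lambda t}\big)\Big|^2d\lambda .$$
Put $\pi_l(\lambda)=\min\{\langle\lambda\rangle\tau_l,(\langle\lambda\rangle\tau_l)^{-1}\}^\nu$. Then $\sum_l\pi_l\lesssim1$, and we apply the Cauchy–Schwarz inequality with these weights. Since $k>2\nu$,
$$\pi_l^{-1}|1-e^{i\lambda\tau_l}|^{2k}S_\varepsilon\lesssim\tau_l^{2\nu}\langle\lambda\rangle^{-1}\pi_l .$$
Both the supremum and the integral of the right side are $\lesssim\tau_l^{2\nu}=h_l^{2\kappa}$. By Lemma 3,
$$E\big|\mathbb M\big(g_l(X_t)e^{i\lambda t}\big)\big|^2\lesssim v(h_l)/T+|\widehat w(\lambda)|^2,$$
and $\int|\widehat w|^2\lesssim1/T$. Altogether,
$$E(\widetilde m-m(x))^2\lesssim h^{2\beta}+\frac1T\sum_{i=1}^nh_i^{2\kappa}v(h_i)+\frac1T\Big(\sum_{i=1}^nh_i^b\,v(h_i)^{1/2}\Big)^2. \tag{7}$$

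**Unknown $\rho$.** For $i\ge1$, the statistic $\frac12\mathbb M((X^1_{t+j\tau_i}-X^1_t)^2)$ has mean $1-e^{-s_{ij}}$. By Lemma 1 its variance is $\lesssim h_i^4/T$. After centring it lies in the second Gaussian chaos, where the $L^4$ and $L^2$ norms are equivalent. Choose $\widehat s_{ij}\in[c_1h_i^2,c_2h_i^2]$ so that $1-e^{-\widehat s_{ij}}$ is nearest to this statistic, and keep $\widehat s_{0j}=s_{0j}$.

Then $e_i=h_i^{-2}\max_j|\widehat s_{ij}-s_{ij}|$ satisfies $e_i\lesssim1$ and $\|e_i\|_4\lesssim T^{-1/2}$. In particular, the event $\Omega=\{\max_ie_i\le1/\log T\}$ has $P(\Omega^c)\lesssim T^{-2}\log^5T$.

Define $\widehat R_i$ and $\widehat g_i$ from the $\widehat s_{ij}$. Then
$$g_i-\widehat g_i=\sum_{l<i}\big(\widehat R_0\cdots\widehat R_{l-1}f_l\big)(0),\qquad f_l=(R_l-\widehat R_l)R_{l+1}\cdots R_{i-1}\Phi .$$
By (5), $|f_l|+h_l^2|f_l'|\lesssim\Lambda^{l-i}e_lG_{h_i}$ on $[0,c_2h_l^2]$. So (6) gives $|g_i-\widehat g_i|\lesssim\bar e_iG_{h_i}$, where $\bar e_i=\sum_{l<i}\Lambda^{l-i}e_l$.

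Replace $g_i$ by $\widehat g_i$ in $\widetilde m$. The last term changes by $O(T^{-1/2})$ in $L^2$. Since $E(\Delta_{\tau_i}\varepsilon_0)^2\lesssim h_i^{2\kappa}$, the change in the $i$th term has conditional $L^2$ norm given $X$ at most $C\bar e_i\Theta_i$, where
$$\Theta_i=\mathbb M\big(G_{h_i}(X)(|\Delta_{\tau_i}m(X)|+h_i^\kappa)\big).$$
Split $\Theta_i$ into its mean and its centred part. Lemma 3 gives
$$\|1_\Omega\bar e_i\Theta_i\|_2\lesssim T^{-1/2}(h_i^b+h_i^\kappa)\Big(1+\frac{v(h_i)^{1/2}}{\log T}\Big).$$
As $n\lesssim\log T$, the square of the sum of these bounds is at most a constant times the right side of (7).

Let $\widehat m(x)$ be the resulting estimator, projected onto $[-L,L]$. The event $\Omega^c$ contributes $o(1/T)$ to its risk, so $\widehat m(x)$ also satisfies (7).

**Choice of $h$.** The bound (7) is $\lesssim\psi_T^*$ in the following three cases.

* If $D\le0$, take $h=T^{-1/(2\beta)}$. Both sums are bounded.
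* If $D>0$, $\beta\le\kappa$ and $\beta<\max(H,1)$, take $b=\beta$ and $h=T^{-1/D}$. The last term dominates the second. It is $O(T^{-1}+T^{-2\beta/D})$ if $2\beta\ne D$, and $O(T^{-1}\log^2T)$ otherwise.
* If $D>0$, $\nu<H-1/2$ and $\beta>\kappa$, take $b>\kappa$. This is possible because $\kappa<H/\eta=\max(H,1)$. By the Cauchy–Schwarz inequality, the second term now dominates the last. The choice $h=T^{-1/(2\beta+(D-2\kappa)_+)}$ gives $O(T^{-1}+n_T)$.

For $D>0$, the second case covers both $\nu<H-1/2$ with $\beta\le\kappa$, and $\beta\eta\le H-1/2\le\nu$. It remains to prove Theorem 1(i) when
$$D>0,\qquad\nu\ge H-\tfrac12,\qquad\beta\eta>H-\tfrac12 . \tag{8}$$
We assume (8) for the rest of Section 4.

### 4.4. Gaussian integration by parts along one path

For a linear effect, differences of $X$ at very short lags identify the slope [9]. We use such differences to reach the gradient of $m$. Averaging over many lags includes the boundary case $\nu=H-1/2$.

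Now take $k=\lfloor H\rfloor+1$ and $\delta_j=2^{-j}/k$. Define
$$\widetilde U_t=\sum_{j=1}^J\delta_j^{-2H}\sum_{l=-k}^k(-1)^l\binom{2k}{k+l}X_{t+l\delta_j}.$$
The transfer function of this filter is $A_J(\lambda)=\sum_{j\le J}\delta_j^{-2H}(2-2\cos\lambda\delta_j)^k$. As $k>H$, we have $0\le A_J\lesssim\min(\langle\lambda\rangle,2^J)^{2H}$. Each summand contributes at least a positive constant to $N_J=\int A_JS$, so $N_J\gtrsim J$.

Put $U=\widetilde U/N_J$. For a coordinate $a$, let $c_J(u)=E[U_0^aX_u^a]$, and let $S_U$ be the spectral density of $U^a$. The function $c_J$ is the Fourier transform of the even probability density $A_JS/N_J\lesssim(J\langle\lambda\rangle)^{-1}$. Therefore
$$|c_J|\le c_J(0)=1,\qquad\int c_J^2\lesssim J^{-2},\qquad S_U\lesssim J^{-2}\min(\langle\lambda\rangle,2^J)^{4H}\langle\lambda\rangle^{-2H-1}. \tag{9}$$

By (8), we can fix $b\le\beta$ with $0<b<\max(H,1)$ and $b\eta\ge H-1/2$.

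**Lemma 4.** *Let $\omega\in C_c^\infty(\mathbb R)$, and let $\zeta$ be either $\varepsilon$ or the constant $1$. Let $F\in\Sigma(b,L')$ have bounded continuous first derivatives, and put $\Gamma(u)=E[\partial_aF(X_0)\partial_aF(X_u)]$. Then*
$$E\Big(\int\omega(t)\zeta_t\{F(X_t)U_t^a-\partial_aF(X_t)\}\,dt\Big)^2\lesssim\frac{C_{\omega,L'}}J+\iint|\omega(t)\omega(s)\Gamma(t-s)|\,c_J(t-s)^2\,dt\,ds .$$

*Proof.* Since $c_J(0)=1$, the expression in braces is a Gaussian divergence. By the covariance formula for divergences [15, Section 1.3], or by two Gaussian integrations by parts, its covariance at lag $u$ is
$$E[F(X_0)F(X_u)]\,E[U_0^aU_u^a]+\Gamma(u)c_J(u)^2 .$$
As $\zeta$ is independent of $X$, the second summand gives the double integral. The first gives $\int S_U\,d\mu$, where $\mu=|\widehat\omega|^2*\mu_\zeta*\mu_F$ and $\mu_\zeta$ is the spectral measure of $\zeta$.

Each of these three finite measures gives mass $O(R^{1-2H})$ to $\{|\lambda|>R\}$, for $R\ge1$. This is clear for $|\widehat\omega|^2$. For $\mu_\zeta$ it follows from $\nu\ge H-1/2$. For $\mu_F$, Lemma 3 gives $\int|1-e^{i\lambda\tau}|^{2k}\mu_F(d\lambda)=O(\tau^{2b\eta})$, and we average this over $0\le\tau\le1/(kR)$.

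The convolution $\mu$ inherits this tail bound. By (9) and a dyadic decomposition,
$$\int S_U\,d\mu\le\frac{C_{\omega,L'}}{J^2}\Big(1+\sum_{n\ge0}2^{-4H(n-J)_+}\Big)\lesssim\frac{C_{\omega,L'}}J .\qquad∎$$

The same computation with $\mu_F=S(\lambda)\,d\lambda$ shows that $\mathbb M(X^1U^1)$ has mean one and variance at most $C_T/J$. The process
$$\widehat U=\widetilde U/\mathbb M(X^1\widetilde U^1)=U/\mathbb M(X^1U^1) \tag{10}$$
can be computed without knowing $S$.

We next express $m(x)$ through the gradient. Take a smooth probability density $\varphi$ supported in the unit ball, and put
$$\varphi_r(y)=r^{-d}\varphi\Big(\frac{y-x}r\Big),\qquad V_r(y)=-(y-x)\int_r^{2r}\varphi_s(y)\frac{ds}s,\qquad W_r=\frac{V_r}p .$$
Then $-\operatorname{div}V_r=\varphi_r-\varphi_{2r}$. The field $W_r$ is supported in $B(x,2r)$, with $|W_r|\lesssim r^{1-d}$ and $|\nabla W_r|\lesssim r^{-d}$. From now on $r$ runs through $\frac12,\frac14,\dots$, and $h\asymp T^{-1/D}$ is one of these values. We have
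$$m(x)=\int m\varphi_1+\sum_rm_r,\qquad m_r=-\int m\operatorname{div}V_r . \tag{11}$$

The statistic $\mathbb M((\varphi_1/p)(X)Y)$ is unbiased for $\int m\varphi_1$ and has variance $O(1/T)$. We shall estimate each $m_r$ with $r\ge h$ so that
$$E(\widehat m_r-m_r)^2\lesssim r^{2\beta-D}/T, \tag{12}$$
and estimate $\sum_{r<h}m_r$ with mean squared error $O(h^{2\beta})$. By Minkowski's inequality, the total risk is then
$$\lesssim\frac1T+h^{2\beta}+\frac1T\Big(\sum_{r\ge h}r^{\beta-D/2}\Big)^2\lesssim\psi_T^* .$$

### 4.5. The case $\beta\le1$

Here $|\sum_{r<h}m_r|=|m(x)-\int m\varphi_h|\lesssim h^\beta$, so we estimate this sum by zero. For $r\ge h$, put
$$\widehat m_r=\mathbb M\big(Y\{W_r(X)\cdot U-\operatorname{div}W_r(X)\}\big).$$
Since $E[U_t\mid X_t]=X_t$ and $\nabla p=-yp$, this is unbiased for $m_r$.

Write $Y=(m(x)+\varepsilon)+f(X)$, with $f=m-m(x)$. By Lemma 4 and (9), the first part contributes at most $C_T/J$ to the second moment. Next, $|f\operatorname{div}W_r|\lesssim r^\beta G_r$, so Lemma 3 bounds the variance of $\mathbb M((f\operatorname{div}W_r)(X))$ by $Cr^{2\beta-D}/T$.

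It remains to treat $\mathbb M(F(X)U^a)$ for $F=fW_r^a$. This function has $\beta$-Hölder seminorm $\lesssim r^{1-d}$, satisfies $\int|F|\lesssim r^{1+\beta}$, and is supported in $B(x,3r)$. Its mollifications at small scales have the same properties and converge uniformly to it. So we may assume that $F$ is smooth, provided our bounds use only these properties.

Let $p_u(y,z)$ be the density of $(X_0,X_u)$. By (2),
$$|\partial_{y_a}\partial_{z_a}p_u|\lesssim\sigma(u)^{-d-2}\exp\big(-c|y-z|^2/\sigma(u)^2\big).$$
This derivative integrates to zero in each variable. Hence
$$\Gamma(u)=\iint F(y)F(z)\,\partial_{y_a}\partial_{z_a}p_u=-\frac12\iint(F(y)-F(z))^2\,\partial_{y_a}\partial_{z_a}p_u .$$
The two expressions give
$$|\Gamma(u)|\lesssim\min\big\{r^{2+2\beta}\sigma(u)^{-d-2},\ r^{2-d}\sigma(u)^{2\beta-2}\big\}.$$
By (8), $(2-2\beta)\eta<1<(d+2)\eta$. Splitting the integral at $u=r^{1/\eta}$ gives $\int_0^1|\Gamma|\lesssim r^{2\beta-D}$. Also $|\Gamma(u)|\lesssim1$ for $|u|\ge1$.

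Apply Lemma 4 and (9) to $\mathbb M(F(X)U^a-\partial_aF(X))$, and Lemma 1 to $\mathbb M(\partial_aF(X))$. We obtain
$$\operatorname{Var}\mathbb M(F(X)U^a)\lesssim\frac1T\int_0^1|\Gamma|+\frac{C_T}J\lesssim\frac{r^{2\beta-D}}T+\frac{C_T}J .$$
This proves (12) for $J=J(T)$ large enough.

Finally, replace $U$ by $\widehat U$ and project the estimator of $m(x)$ onto $[-L,L]$. For fixed $T$, the sum $\sum_{r\ge h}\mathbb M(YW_r(X)\cdot U)$ is bounded in $L^2$ uniformly in $J$. By (10), the change therefore tends to zero in probability as $J\to\infty$, and in $L^2$ after projection. These bounds are uniform under Assumption A, so $J(T)$ can be chosen from the stated parameters alone.

### 4.6. The case $\beta>1$ and Theorem 3(i)

Apply Lemma 4 with $(F,\zeta)=(m,1)$ and with $(F,\zeta)=(1,\varepsilon)$. By (9), (10) and the Borel–Cantelli lemma, for each $\omega\in C_c^\infty(1,T-1)$,
$$\int\omega(t)Y_t\widehat U_t\,dt\longrightarrow\int\omega(t)\nabla m(X_t)\,dt\qquad\text{almost surely along }J=2^n .$$
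Countably many $\omega$ determine the continuous function $t\mapsto\nabla m(X_t)$ on $[1,T-1]$. We may thus treat it as observed without error.

We estimate $m_r=\int V_r\cdot\nabla m$ by a time average, with an interpolating polynomial as control variate. This device goes back to Bakhvalov [1]; for its multilevel form see Heinrich [10].

**Interpolation.** Fix $\beta_*\ge\beta$. Choose points $z_1,\dots,z_N$ in the unit ball that are unisolvent for polynomials of degree $\lceil\beta_*\rceil$. Choose $a_0\in(0,1)$ so small that interpolation at arbitrary nodes $y_j\in B(z_j,a_0)$ is well defined and uniformly bounded.

Let $\mathcal E_s$ be the event that $X$ visits all the balls $B(x+sz_j,a_0s)$ during $[1,T-1]$. Given $r\ge h$, let $r^*$ be the smallest dyadic $s\in[r,1]$ for which $\mathcal E_s$ holds. Let $\widehat Q_r$ be the $\mathbb R^d$-valued polynomial interpolating $\nabla m$ at the first entrance points into the corresponding balls. If there is no such $s$, put $r^*=1$ and $\widehat Q_r=0$.

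Let $Q$ be the Taylor polynomial of $\nabla m$ at $x$ of degree $\lceil\beta\rceil-2$. Interpolation reproduces $Q$, and $Q$ is bounded on $B(x,2)$. So in all cases
$$\sup_{B(x,2r^*)}\big(|\nabla m-Q|+|\widehat Q_r-Q|\big)\lesssim(r^*)^{\beta-1}. \tag{13}$$
If $r^*>r$, then $\mathcal E_{r^*/2}$ fails. Since $Tr^D\gtrsim1$, Lemma 2 gives
$$E\big[(r^*)^{2\beta-2}1_{r^*>r}\big]\lesssim\sum_{j\ge0}(2^jr)^{2\beta-2}e^{-cT(2^jr)^D}\lesssim\frac{r^{2\beta-2}}{Tr^D}. \tag{14}$$

**The scales $r<h$.** Estimate $\sum_{r<h}m_r$ by $\sum_{r<h}\int V_r\cdot\widehat Q_h$. By scaling, $\int|V_r|$ is a positive constant times $r$. By (13), the error is $\lesssim h(h^*)^{\beta-1}$. By (14), its second moment is $O(h^{2\beta})$.

**The scales $r\ge h$.** Let $\Omega_r=\{\mathbb M(|W_r|(X))\le2\int|V_r|\}$, and put
$$\widehat m_r=\int V_r\cdot\widehat Q_r+1_{\Omega_r}\,\mathbb M\big((W_r\cdot(\nabla m-\widehat Q_r))(X)\big).$$
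By (13), we always have $|\widehat m_r-m_r|\lesssim r(r^*)^{\beta-1}$. Since $|W_r|\lesssim rG_r$, Lemma 3 and Chebyshev's inequality give $P(\Omega_r^c)\lesssim(Tr^D)^{-1}$. With (14), this shows that the complement of $\Omega_r\cap\{r^*=r\}$ contributes $O(r^{2\beta-D}/T)$ to the mean squared error.

On $\Omega_r\cap\{r^*=r\}$ we have
$$\widehat m_r-m_r=Z_r(\nabla m-Q)+Z_r(Q-\widehat Q_r),\qquad Z_r(f)=\mathbb M((W_r\cdot f)(X))-\int V_r\cdot f .$$
For deterministic $f$, Lemma 3 gives
$$\|Z_r(f)\|_2\lesssim r\,(Tr^D)^{-1/2}\sup_{B(x,2r)}|f| .$$
This bounds the first term by $Cr^\beta(Tr^D)^{-1/2}$. For the second, expand $Q-\widehat Q_r$ in the finitely many vector monomials in $(y-x)/r$. On the event considered, (13) bounds the coefficients by the deterministic quantity $Cr^{\beta-1}$. Applying the last display to each monomial gives the same bound, so (12) holds.

This completes the proof of Theorem 1(i). The estimator of this subsection uses only $d,x,H$ and $\beta_*$. The conditions $\beta>1$ and $\beta\eta>H-1/2$ together say exactly that $\beta>\max(1,H-1/2)$. Theorem 3(i) follows. ∎

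## 5. Example

Consider the continuous-time fractional ARMA processes of Viano, Deniau and Oppenheim [18], which serve as the noise in [16]. They are obtained by filtering Gaussian white noise with a transfer function $\prod_j(s-a_j)^{d_j}$. Assume that the $d_j$ are real, that $\operatorname{Re}a_j<0$, and that the factors are closed under conjugation.

The spectral density then has order $\langle\lambda\rangle^{2\sum d_j}$, so the regularity index is $-\sum d_j-1/2$. This index takes every positive value. The family contains the Matérn processes [14], including the Ornstein–Uhlenbeck process, of index $1/2$. It also contains the second-order autoregressive processes, of index $3/2$, whose paths are differentiable.

Let the coordinates of $X$ be independent standardized copies of such a process, with index $H\ne1$. Let $\varepsilon$ be an independent one with index $\nu$. Then Assumptions A and G hold for every $m\in\Sigma(\beta,L)$. For the smoothness $\beta=2$ considered in [16], the minimax risk has order $1/T$ when $d=1$, for all these $H$ and $\nu$. In higher dimensions Theorem 1 gives, for instance:

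| $H$ | $d$ | $\nu$ | kernel rate $T^{-4/(4+D)}$ | minimax rate |
|---|---|---|---|---|
| $1/2$ | $5$ | any | $T^{-4/7}$ | $T^{-1}$ |
| $1/2$ | $8$ | any | $T^{-2/5}$ | $T^{-2/3}$ |
| $3/4$ | $4$ | $\nu<1/4$ | $T^{-3/5}$ | $T^{-3/(5-2\nu)}$ |
| $3/4$ | $4$ | $\nu\ge1/4$ | $T^{-3/5}$ | $T^{-1}$ |
| $3/2$ | $2$ | $\nu=1/2$ | $T^{-4/5}$ | $T^{-1}\log T$ |
| $3/2$ | $4$ | $\nu<1$ | $T^{-4/7}$ | $T^{-4/(7-2\nu)}$ |
| $3/2$ | $4$ | $\nu\ge1$ | $T^{-4/7}$ | $T^{-1}$ |

The Castellana–Leadbetter condition fails in every row.
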